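# Augmentation versus preconditioning for minimal residual methods with non-invariant subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eiermann, Ernst and Schneider showed that augmenting a Krylov space by an exactly invariant subspace gives residuals no larger than those obtained by preconditioning with that subspace. We remove the invariance assumption. For an arbitrary finite-dimensional subspace, and any preconditioner that differs from the identity by an operator with range in it, we bound the amount by which the augmented residual can exceed the preconditioned one. The constant is best possible, even for real symmetric matrices. The excess vanishes for invariant subspaces, and also for spans of harmonic Ritz vectors from the preceding GMRES cycle, however inaccurate. We further show that the infimum of the residual norm over these preconditioners equals a block Krylov residual norm. This gives a necessary and sufficient condition for augmentation to be at least as good as all of them. All comparisons concern one cycle, started from a common residual, in exact arithmetic.

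*MSC:* 65F10; 65F08

*Keywords:* Augmented Krylov subspace methods; Deflation; Spectral preconditioning; GMRES; Harmonic Ritz vectors; Block Krylov spaces

## 1. Introduction

A restarted minimal residual (MR) method for the linear system

$$Ax=b \tag{1}$$

can often be accelerated by carrying a small subspace $\mathcal U$, typically spanned by approximate eigenvectors, into the next cycle. One may add $\mathcal U$ to the Krylov space, as Morgan [11–13] does. One may also build a preconditioner from it, following Erhel et al. [6], Baglama et al. [1] or Kharchenko and Yeremin [10]. Eiermann, Ernst and Schneider [5, Theorem 4.6] proved that the first choice is never worse than the second when $A\mathcal U=\mathcal U$. They also pointed out that computed subspaces seldom have this property.

Several results are available without invariance. Saad [16] bounds the residuals of methods augmented by nearly invariant subspaces, and Sifuentes et al. [17] analyze approximate deflation preconditioners by means of pseudospectra. Nabben and Vuik [14] and Erlangga and Nabben [7] compare projected Krylov methods with one particular preconditioner, the balancing preconditioner. For positive definite systems and eigenvectors of a nearby matrix, Diouane et al. [4] obtain an asymptotic bound in the direction opposite to [5]. Closest to our setting is the result of Chen et al. [2, Theorems 3.2 and 3.3] that block CG dominates a whole class of low-rank preconditioners. A block method, however, multiplies a whole block by $A$ in each step, while an augmented method multiplies one vector. Further background is given in [8,18].

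Our aim is to extend the comparison of [5] to every $\mathcal U$. The main result, Theorem 3.1, applies to preconditioners $M$ with $\operatorname{range}(M^{-1}-I)\subseteq\mathcal U$. For that of Erhel et al., which inverts the orthogonal section $A_{\mathcal U}$ of $A$ onto $\mathcal U$, it gives

$$\|r_m^{\rm aug}\|\le\|r_m^{\rm pre}\|+(m-1)\kappa(1+\kappa)^{m-2}\,\nu\,\|I-A_{\mathcal U}\|\tan\angle(\mathcal U,A\mathcal U)\,\|r_0\|,$$

where $\nu=\|(AM^{-1})^{-1}\|$ and $\kappa=\nu\|A\|$. The factor $(m-1)\kappa(1+\kappa)^{m-2}$ is optimal. In the general theorem only the part of $A\mathcal U$ outside $\mathcal U+\operatorname{span}\{r_0,Ar_0\}$ contributes to the second term. Consequently the inequality $\|r_m^{\rm aug}\|\le\|r_m^{\rm pre}\|$ holds exactly for the subspaces which Morgan's method actually computes.

As in [5], we work in a complex Hilbert space $\mathcal H$, and $A$ is bounded with a bounded inverse.

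Section 2 defines the methods and proves two lemmata on residual polynomials. Section 3 contains the comparison theorem, its sharpness and two variants. Section 4 determines the best residual that preconditioning can approach and characterizes when augmentation matches it. It closes by showing that harmonic Ritz vectors and Ritz vectors behave quite differently in this respect.

## 2. Augmented and preconditioned residuals

### 2.1. Definitions

Let $r_0\ne0$ be the initial residual and $\mathcal U$ a finite-dimensional subspace. We write $P_{\mathcal X}$ for the orthogonal projection onto $\mathcal X$, $\mathcal P_m$ for the polynomials of degree at most $m$, and $\mathcal K_m(A,r_0)=\operatorname{span}\{r_0,\dots,A^{m-1}r_0\}$. The augmented method uses the correction spaces

$$\mathcal C_m:=\mathcal U+\mathcal K_m(A,r_0),$$

and its MR residual is

$$r_m^{\rm aug}=\Pi_mr_0,\qquad \Pi_m:=I-P_{A\mathcal C_m}.$$

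We call a bounded, boundedly invertible operator $M$ a *$\mathcal U$-preconditioner* if

$$M^{-1}=I+F,\qquad\operatorname{range}F\subseteq\mathcal U.$$

With $B:=AM^{-1}=A+AF$, the residual $r_m^{\rm pre}$ of right-preconditioned GMRES is the shortest vector $p(B)r_0$ with $p\in\mathcal P_m$ and $p(0)=1$.

This class is closed under products and contains the rank-one transformations of [10] when $\mathcal U$ contains their right Ritz vectors. If $A_{\mathcal U}:=P_{\mathcal U}A|_{\mathcal U}$ is invertible, it also contains the preconditioner of [1,6],

$$M^{-1}=\sigma A_{\mathcal U}^{-1}P_{\mathcal U}+P_{\mathcal U^\perp},\qquad\sigma\ne0. \tag{2}$$

The version studied in [5] has $\sigma=1$.

To describe the action of $A$ on $\mathcal U$ we use a *splitting* into linear maps,

$$A|_{\mathcal U}=H+R+E,\qquad H:\mathcal U\to\mathcal U,\quad R:\mathcal U\to\mathcal K_2(A,r_0),\quad E:\mathcal U\to\mathcal H. \tag{3}$$

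The choice $H=A_{\mathcal U}$, $R=0$, $E=P_{\mathcal U^\perp}A|_{\mathcal U}$ is always available. A splitting with $E=0$ exists if and only if

$$A\mathcal U\subseteq\mathcal U+\operatorname{span}\{r_0,Ar_0\}. \tag{4}$$

In control theory a relation of this type is known as controlled invariance [20].

### 2.2. The Horner vectors of the MR polynomial

Let $p(\zeta)=\sum_{n=0}^m\pi_n\zeta^n$ with $\pi_0=1$. Evaluating $p(B)r_0$ by Horner's rule produces the vectors

$$y_{m+1}=0,\qquad y_i=\pi_ir_0+By_{i+1}=\sum_{n=i}^m\pi_nB^{n-i}r_0\quad(i=m,\dots,0), \tag{5}$$

with $y_0=p(B)r_0$. A term-by-term estimate of these vectors involves powers of $\|B\|$. For the MR polynomial such powers can be avoided. We use the description of this polynomial by an orthogonal section of the inverse operator [5, Section 3.3], which is rederived in the proof.

**Lemma 2.1.** *Let $\nu=\|B^{-1}\|$. There is a polynomial $p\in\mathcal P_m$ with $p(0)=1$ and $p(B)r_0=r_m^{\rm pre}$ for which*

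$$\|y_i\|\le\binom{m-1}{i-1}\nu^i\,\|r_0-r_m^{\rm pre}\|\qquad(i=1,\dots,m).$$

**Proof.** If $n:=\dim\mathcal K_m(B,r_0)<m$, then $r_m^{\rm pre}=r_n^{\rm pre}$ and the assertion for $n$ implies that for $m$. We may therefore assume that $\mathcal W:=B\mathcal K_m(B,r_0)$ has dimension $m$. Let $p$ be the MR polynomial and set $G:=P_{\mathcal W}B^{-1}|_{\mathcal W}$, so that $\|G\|\le\nu$. We have

$$GB^jr_0=B^{j-1}r_0\quad(2\le j\le m),\qquad GBr_0=P_{\mathcal W}r_0=-\sum_{j=1}^m\pi_jB^jr_0 .$$

Thus $G$ is represented by a companion matrix, and $\det(I-\zeta G)=p(\zeta)$.

The vectors $w_i:=By_i$, $1\le i\le m+1$, lie in $\mathcal W$, and $w_1=r_m^{\rm pre}-r_0=-P_{\mathcal W}r_0$. Applying $P_{\mathcal W}$ to (5) gives $w_{i+1}-Gw_i=\pi_iw_1$ for $1\le i\le m$. Hence $(I-\zeta G)\sum_{i=1}^m\zeta^{i-1}w_i=p(\zeta)w_1$, that is,

$$\sum_{i=1}^m\zeta^{i-1}w_i=\operatorname{adj}(I-\zeta G)\,w_1 .$$

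Extend an arbitrary unit vector $z_1\in\mathcal W$ to an orthonormal basis $z_1,\dots,z_m$ of $\mathcal W$. In these coordinates Cramer's rule reads

$$\sum_{i=1}^m\zeta^{i-1}(w_i,z_1)=\det[\,w_1,\ z_2-\zeta Gz_2,\ \dots,\ z_m-\zeta Gz_m\,].$$

By multilinearity, the coefficient of $\zeta^{i-1}$ is a sum of $\binom{m-1}{i-1}$ determinants. By Hadamard's inequality each has modulus at most $\nu^{i-1}\|w_1\|$. Since $z_1$ was arbitrary, $\|w_i\|\le\binom{m-1}{i-1}\nu^{i-1}\|w_1\|$. Finally, $\|y_i\|\le\nu\|w_i\|$. □

### 2.3. Transfer to the augmented space

The next identity shows how far $p(B)r_0$ is from being a residual available to the augmented method.

**Lemma 2.2.** *For every splitting (3) and every $p\in\mathcal P_m$ with $p(0)=1$,*

$$r_m^{\rm aug}=\Pi_m\bigl(p(B)r_0-d\bigr),\qquad d:=\sum_{i=2}^m\sum_{j=0}^{i-2}A^{j+1}EH^{i-2-j}Fy_i . \tag{6}$$

**Proof.** By (5), $y_{i-1}-Ay_i=\pi_{i-1}r_0+AFy_i$. Multiplying by $A^{i-1}$ and summing over $i=1,\dots,m+1$ yields

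$$p(B)r_0=p(A)r_0+\sum_{i=1}^mA^iFy_i .$$

For $u\in\mathcal U$ and $1\le i\le m$, a second telescoping sum gives

$$A^{i-1}u=H^{i-1}u+\sum_{j=0}^{i-2}A^j(R+E)H^{i-2-j}u .$$

The first term lies in $\mathcal U$, and the terms containing $R$ lie in $\mathcal K_i(A,r_0)$. Taking $u=Fy_i$, we conclude that $p(B)r_0-d\in r_0+A\mathcal C_m$. The projection $\Pi_m$ maps every element of this set to $r_m^{\rm aug}$. □

## 3. Comparison for arbitrary subspaces

### 3.1. The main estimate

**Theorem 3.1.** *Let $\mathcal U$ be any finite-dimensional subspace, $M$ a $\mathcal U$-preconditioner and $m\ge1$. Given a splitting (3), let $\alpha\ge\|A\|$ and $\delta\ge0$ satisfy*

$$\|EH^jF\|\le\delta\alpha^j\qquad(0\le j\le m-2); \tag{7}$$

*for example, $\alpha=\max\{\|A\|,\|H\|\}$ and $\delta=\|E\|\,\|F\|$. Then, with $\nu=\|(AM^{-1})^{-1}\|$ and $\kappa=\alpha\nu$,*

$$\|r_m^{\rm aug}-\Pi_mr_m^{\rm pre}\|\le(m-1)\kappa(1+\kappa)^{m-2}\,\nu\delta\,\|r_0-r_m^{\rm pre}\|. \tag{8}$$

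*In particular,*

$$\|r_m^{\rm aug}\|\le\|r_m^{\rm pre}\|+(m-1)\kappa(1+\kappa)^{m-2}\,\nu\delta\,\|r_0\|. \tag{9}$$

*If (4) holds, one may take $\delta=0$.*

**Proof.** We apply Lemma 2.2 to the polynomial of Lemma 2.1. The left-hand side of (8) is then at most $\|d\|$. For fixed $i$, each of the $i-1$ terms in (6) has norm at most $\delta\alpha^{i-1}\|y_i\|$. Therefore

$$\|d\|\le\nu\delta\,\|r_0-r_m^{\rm pre}\|\sum_{i=2}^m(i-1)\binom{m-1}{i-1}\kappa^{i-1},$$

and the sum equals $(m-1)\kappa(1+\kappa)^{m-2}$. Inequality (9) follows because $\|\Pi_m\|\le1$ and $r_0-r_m^{\rm pre}$ is an orthogonal projection of $r_0$. Under (4) we choose $E=0$. □

If $A\mathcal U=\mathcal U$, then $\delta=0$ and $\mathcal U\subseteq A\mathcal C_m$. In this case (8) gives $P_{\mathcal U}r_m^{\rm aug}=0$ and $\|r_m^{\rm aug}\|\le\|P_{\mathcal U^\perp}r_m^{\rm pre}\|$, which are the inequalities of [5, Theorem 4.6]. For the preconditioner considered there, $\delta$ can be expressed by the largest canonical angle between $\mathcal U$ and $A\mathcal U$.

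**Corollary 3.2.** *If $A_{\mathcal U}$ is invertible and $M$ is given by (2), then (8) and (9) hold with*

$$\alpha=\|A\|,\qquad\delta=\|\sigma I-A_{\mathcal U}\|\tan\angle(\mathcal U,A\mathcal U). \tag{10}$$

**Proof.** Take $H=A_{\mathcal U}$ and $R=0$. The space $A\mathcal U$ is the graph of $EA_{\mathcal U}^{-1}:\mathcal U\to\mathcal U^\perp$, so $\|EA_{\mathcal U}^{-1}\|=\tan\angle(\mathcal U,A\mathcal U)$. Now (7) follows from $EH^jF=EA_{\mathcal U}^{-1}A_{\mathcal U}^j(\sigma I-A_{\mathcal U})P_{\mathcal U}$. □

**Remark.** Left preconditioning, as used in [1], is covered by the same proof. The true residual is again $p(B)r_0$, where $p$ is now the MR polynomial of the pair $(M^{-1}A,M^{-1}r_0)$. Lemma 2.1, applied to this pair, bounds the vectors $M^{-1}y_i$, and $Fy_i=(I-M)M^{-1}y_i$. Hence (9) holds with $I-M$ in place of $F$ in (7), with $\nu=\|A^{-1}M\|$, and with $\|M^{-1}r_0\|$ in place of $\|r_0\|$.

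### 3.2. Sharpness

If $\mathcal U\ne\mathcal H$, then $M$ fixes a nonzero vector, and so $\kappa\ge\|A\|\,\|MA^{-1}\|\ge\|M\|\ge1$. The constant in Theorem 3.1 is optimal throughout this range.

**Theorem 3.3.** *Let $m\ge2$ and $a\ge1$. There is a sequence of nonsingular real symmetric matrices $A$ of order $m+2$, one-dimensional subspaces $\mathcal U$ and vectors $r_0$ with the following properties. For the preconditioner (2) with $\sigma=1$ and the parameters (10), we have $r_m^{\rm pre}=0$, $\delta>0$, $\angle(\mathcal U,A\mathcal U)\to0$ and $\kappa\to a$, and the ratio of the two sides of (9) tends to one.*

**Proof.** For $0<\varepsilon<1$ let

$$A_0=-a\begin{bmatrix}1&\varepsilon\\ \varepsilon&1\end{bmatrix},\qquad B_0=A_0\begin{bmatrix}-1/a&0\\0&1\end{bmatrix}=\begin{bmatrix}1&-a\varepsilon\\ \varepsilon&-a\end{bmatrix}.$$

The characteristic polynomial $(\theta-1)(\theta+a)+a\varepsilon^2$ of $B_0$ changes sign on $[1-\varepsilon^2,1]$. Thus $B_0$ has an eigenvalue $\theta_1$ in this interval, with eigenvector $w=[1,\ \varepsilon/(a+\theta_1)]^{\rm T}$. Choose $\tau>0$ and $\theta_2,\dots,\theta_m$ such that $0,\theta_1,\dots,\theta_m$ are distinct, and set

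$$A=A_0\oplus\operatorname{diag}(\theta_1,\dots,\theta_m),\qquad r_0=w\oplus\tau[1,\dots,1]^{\rm T}.$$

Let $\mathcal U$ be spanned by the first unit vector. Then $A_{\mathcal U}=-a$, $\tan\angle(\mathcal U,A\mathcal U)=\varepsilon$, $\delta=(1+a)\varepsilon$ and $B=B_0\oplus\operatorname{diag}(\theta_1,\dots,\theta_m)$. The polynomial $p_*(\zeta)=\prod_{j=1}^m(1-\zeta/\theta_j)$ satisfies $p_*(B)r_0=0$, so $r_m^{\rm pre}=0$.

To compute $r_m^{\rm aug}$, define the linear functional

$$\Lambda_\varepsilon(p):=\frac{[-\varepsilon,\ 1]\,p(A_0)\,w}{\varepsilon\sqrt{1+\varepsilon^2}} .$$

The squared distance from $p(A)r_0$ to $A\mathcal U$ is $\varepsilon^2|\Lambda_\varepsilon(p)|^2+\tau^2\sum_j|p(\theta_j)|^2$. Let $L_j$ be the Lagrange polynomial belonging to $\theta_j$ for the nodes $0,\theta_1,\dots,\theta_m$. Every $p\in\mathcal P_m$ with $p(0)=1$ can be written as $p=p_*+\sum_jp(\theta_j)L_j$. Minimizing over the free values $p(\theta_j)$ gives

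$$\|r_m^{\rm aug}\|^2=\frac{\varepsilon^2|\Lambda_\varepsilon(p_*)|^2}{1+\varepsilon^2\tau^{-2}\sum_{j=1}^m|\Lambda_\varepsilon(L_j)|^2}. \tag{11}$$

The matrix $(-a)^{-n}A_0^n$ has diagonal entries $1+O(\varepsilon^2)$ and off-diagonal entries $n\varepsilon+O(\varepsilon^3)$. Hence, uniformly in $a\ge1$,

$$\Lambda_\varepsilon(\zeta^n)=(-a)^n\Bigl(n-\frac a{1+a}+O(\varepsilon^2)\Bigr)\qquad(0\le n\le m). \tag{12}$$

Denote the limiting functional by $\Lambda_0$.

We first fix $\tau$ and real numbers $1<\theta_2<\dots<\theta_m$, and let $\varepsilon\to0$. By (11), $\|r_m^{\rm aug}\|/\varepsilon\to|\Lambda_0(p_*)|$, where now $\theta_1=1$. Moreover $\nu\to1$, $\|A\|\to\max\{a,\theta_m\}$ and $\|r_0\|^2\to1+m\tau^2$.

We then let $\theta_m\to1$ and $\tau\to0$. The right-hand side of (9), divided by $\varepsilon$, tends to $(m-1)a(1+a)^{m-1}$. At the same time $p_*\to(1-\zeta)^m$, and

$$\Lambda_0\bigl((1-\zeta)^m\bigr)=\sum_{n=0}^m\binom mn a^n\Bigl(n-\frac a{1+a}\Bigr)=(m-1)a(1+a)^{m-1}.$$

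A diagonal sequence has the required properties. □

**Remark.** The exponential factor also produces gaps of order one. In the same construction take $\varepsilon=a^{-m}$, $\tau^2=1/m$ and $\theta_j=\theta_1{\rm e}^{2\pi{\rm i}(j-1)/m}$, so that $A$ is normal. Then $p_*=1-(\zeta/\theta_1)^m$ and $L_j=m^{-1}\sum_{n=1}^m(\zeta/\theta_j)^n$. Parseval's identity gives

$$\tau^{-2}\sum_{j=1}^m|\Lambda_\varepsilon(L_j)|^2=\sum_{n=1}^m\theta_1^{-2n}|\Lambda_\varepsilon(\zeta^n)|^2.$$

As $a\to\infty$ we have $\kappa/a\to1$ and $\|r_0\|^2\to2$, while (11) and (12) yield

$$\|r_m^{\rm aug}\|^2\to\frac{(m-1)^2}{1+(m-1)^2}\ge\frac12 .$$

At an angle of about $\kappa^{-m}$, preconditioning thus solves the system exactly, while augmentation retains in the limit at least half of the initial residual norm.

### 3.3. Two variants

The polynomial $p_*$ in these examples is very large at the deflated eigenvalue. For polynomials of moderate size on a disk containing the relevant numerical ranges, the loss is only quadratic in $m$. We use the theorem of Crouzeix and Palencia [3]: for a bounded operator $X$ on a Hilbert space, $\|p(X)\|$ is at most $1+\sqrt2$ times the supremum of $|p|$ on the numerical range of $X$.

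**Proposition 3.4.** *Let $M$ be a $\mathcal U$-preconditioner and fix a splitting (3). Suppose that a closed disk $\Omega$ of radius $\varrho>0$ contains the numerical ranges of $A$, $H$ and $B$. Then, for every $p\in\mathcal P_m$ with $p(0)=1$,*

$$\|r_m^{\rm aug}\|\le\|p(B)r_0\|+5m^2\varrho^{-2}\|A\|\,\|E\|\,\|F\|\,\|r_0\|\max_\Omega|p| .$$

**Proof.** By Lemma 2.2 it suffices to bound $\|d\|$, and we may assume $E\neq0$ and $F\ne0$. We employ the standard block triangular representation of divided differences. With $\eta=2\varrho/m$, define on $\mathcal H\oplus\mathcal U\oplus\mathcal H$ the operator

$$X=\begin{bmatrix}A&\eta E/\|E\|&0\\0&H&\eta F/\|F\|\\0&0&B\end{bmatrix}.$$

Expanding the powers of $X$ and comparing with (5) and (6) shows that

$$d=\eta^{-2}\|E\|\,\|F\|\,A\,[p(X)]_{13}\,r_0 .$$

The off-diagonal part of $X$ has norm $\eta$, so the numerical range of $X$ lies in the disk of radius $\varrho+\eta$ concentric with $\Omega$. On that disk the maximum principle gives $|p|\le(1+2/m)^m\max_\Omega|p|$. The assertion follows from $(1+\sqrt2){\rm e}^2/4<5$. □

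Recycling methods of GCRO type [18,19] augment a projected Krylov space. With $Q=P_{A\mathcal U}$ and $\hat A=(I-Q)A$, their correction space is $\mathcal U+\mathcal K_m(\hat A,(I-Q)r_0)$. Let $\hat r_m$ be the corresponding MR residual.

**Proposition 3.5.** *For every finite-dimensional $\mathcal U$ and every $\mathcal U$-preconditioner, with $\nu=\|B^{-1}\|$,*

$$\|\hat r_m\|\le\|(I-Q)r_m^{\rm pre}\|+\nu(1+\nu\|A\|)^{m-1}\|(I-Q)AQ\|\,\|r_0\| .$$

**Proof.** Eliminating the correction from $\mathcal U$ shows that $\|\hat r_m\|$ is the minimum of $\|p(\hat A)(I-Q)r_0\|$ over $p\in\mathcal P_m$ with $p(0)=1$. Since $(I-Q)B=\hat A=\hat A(I-Q)+\hat AQ$, multiplying (5) by $I-Q$ and telescoping gives

$$(I-Q)p(B)r_0=p(\hat A)(I-Q)r_0+\sum_{i=1}^m\hat A^{i-1}(\hat AQ)y_i .$$

Now apply Lemma 2.1 and the binomial theorem. □

## 4. When is augmentation superior?

### 4.1. The best preconditioner

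We now compare augmentation with all $\mathcal U$-preconditioners at once. Consider the block Krylov spaces

$$\mathcal B_m:=\mathcal K_m(A,r_0)+\mathcal U+A\mathcal U+\dots+A^{m-1}\mathcal U .$$

They satisfy $\mathcal B_1=\mathcal C_1$ and $\mathcal B_{j+1}=\mathcal C_1+A\mathcal B_j$. By induction, any correction vectors with

$$c_j\in\mathcal U+\operatorname{span}\{r_0,Ac_1,\dots,Ac_{j-1}\}\qquad(j=1,\dots,m) \tag{13}$$

lie in $\mathcal B_m$. Condition (13) covers right and left preconditioning, where $c_j=(M^{-1}A)^{j-1}M^{-1}r_0$. It also covers flexible GMRES [15] with a different $\mathcal U$-preconditioner in each step. For a fixed preconditioner this inclusion is the observation of Chen et al. [2, Theorem 3.2].

We show that the resulting lower bound is exact, even for fixed preconditioners. The proof converts a sequence of inputs from $\mathcal U$ into a feedback operator $F$, a device familiar from Heymann's lemma in control theory [9].

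**Theorem 4.1.** *For every finite-dimensional $\mathcal U$, every $r_0\neq0$ and every $m\ge1$,*

$$\inf_M\|r_m^{\rm pre}\|=\min_{c\in\mathcal B_m}\|r_0-Ac\|, \tag{14}$$

*where the infimum is taken over all $\mathcal U$-preconditioners.*

**Proof.** The inequality "$\ge$" has just been shown. If $\dim\mathcal K_m(A,r_0)<m$, then $M=I$ gives $r_m^{\rm pre}=0$ and we are done. Otherwise write an arbitrary element of $r_0+A\mathcal B_m$ as

$$r=r_0+\sum_{i=1}^mA^i(\pi_ir_0+u_i),\qquad u_i\in\mathcal U .$$

With $\pi_0=1$ and a real parameter $t$, define

$$y_m(t)=(\pi_m+t)r_0,\qquad y_{i-1}(t)=\pi_{i-1}r_0+A\bigl(y_i(t)+u_i\bigr)\quad(i=m,\dots,1). \tag{15}$$

Then $y_i(t)=y_i(0)+tA^{m-i}r_0$ and $y_0(0)=r$.

The Gram determinant of $y_1(t),\dots,y_m(t)$ is a polynomial in $t$. Its coefficient of $t^{2m}$ is the Gram determinant of $A^{m-1}r_0,\dots,r_0$, which is positive. Hence these vectors are linearly independent for all sufficiently small $t\ne0$. For such $t$, define $F$ by $Fy_i(t)=u_i$ for $1\le i\le m$, and by $F=0$ on the orthogonal complement of their span. Then (15) is Horner's rule for $A+AF$, so

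$$p(A+AF)r_0=r+tA^mr_0,\qquad p(\zeta)=\sum_{i=0}^m\pi_i\zeta^i+t\zeta^m .$$

Since $F$ has finite rank, $I+\gamma F$ is boundedly invertible for all but finitely many $\gamma$. Letting $\gamma\to1$ gives $\inf_M\|r_m^{\rm pre}\|\le\|r+tA^mr_0\|$. It remains to let $t\to0$. □

The preconditioners in this proof depend on $r_0$ and $m$, and their norms are not controlled. They serve to mark the limit of what the class can achieve.

### 4.2. A necessary and sufficient condition

Call augmentation *superior at step $m$* if $\|r_m^{\rm aug}\|\le\|r_m^{\rm pre}\|$ for every $\mathcal U$-preconditioner.

**Theorem 4.2.**

(a) *Augmentation is superior at step $m$ if and only if $r_m^{\rm aug}\perp A^j\mathcal U$ for $j=2,\dots,m$. In that case $\|r_m^{\rm aug}\|=\inf_M\|r_m^{\rm pre}\|$.*

(b) *If (4) holds, augmentation is superior at every step. Moreover, if $c_1,\dots,c_m$ satisfy (13), then every $r\in r_0+A\operatorname{span}\{c_1,\dots,c_m\}$ obeys*

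$$\|r\|^2=\|r_m^{\rm aug}\|^2+\|r-r_m^{\rm aug}\|^2 .$$

(c) *Suppose that (4) fails and $r_2^{\rm aug}\ne0$. Then there is a $\mathcal U$-preconditioner such that, for every $\eta>0$, the two methods run in a suitable equivalent inner product give $r_2^{\rm aug}=r_0$ and $\|r_2^{\rm pre}\|\le\eta\|r_0\|$.*

Condition (4) does not involve the inner product. Unless the augmented method terminates within two steps, it is therefore exactly the condition for superiority at all steps in all equivalent inner products.

**Proof.** (a) Since $\mathcal C_m\subseteq\mathcal B_m$, Theorem 4.1 shows that superiority holds if and only if $r_m^{\rm aug}$ is also the MR residual for $\mathcal B_m$. This means $r_m^{\rm aug}\perp A\mathcal B_m$, and orthogonality to $A\mathcal C_m$ holds by definition.

(b) Under (4) we have $A\mathcal C_j\subseteq\mathcal C_{j+1}$ for $j\ge1$, so $\mathcal B_m=\mathcal C_m$ by induction. Thus $r-r_m^{\rm aug}$ lies in $A\mathcal C_m$, which is orthogonal to $r_m^{\rm aug}$.

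(c) Choose $u\in\mathcal U$ with $Au\notin\mathcal C_2$ and $\|u\|<\|r_0\|$, and set $Fx=(x,r_0)u/\|r_0\|^2$. Then $\|F\|<1$, so $M^{-1}=I+F$ defines a $\mathcal U$-preconditioner. Since $M^{-1}Br_0\in Au+\mathcal C_2$, the vector $w:=B^2r_0$ is not in $A\mathcal C_2$. By assumption, neither is $r_0$. A vector space is not the union of two proper subspaces, so there is a $z\perp A\mathcal C_2$ with $(r_0,z)=1$ and $(w,z)\ne0$. For $t>0$,

$$\|x\|_t^2:=|(x,z)|^2+t^2\|x-(x,z)r_0\|^2$$

defines an equivalent Hilbert space norm. In it, $r_0$ is a unit vector orthogonal to $A\mathcal C_2$, whence $r_2^{\rm aug}=r_0$. On the other hand,

$$\|r_2^{\rm pre}\|_t\le\|r_0-w/(w,z)\|_t=t\,\|r_0-w/(w,z)\|,$$

which tends to zero with $t$. □

### 4.3. Harmonic Ritz vectors

Suppose the preceding cycle used a finite-dimensional correction space $\mathcal C$ and an initial residual $s$ with

$$s\in\mathcal C,\qquad\dim(\mathcal C+A\mathcal C)\le\dim\mathcal C+1, \tag{16}$$

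as a GMRES cycle does. A harmonic Ritz vector is a nonzero $z\in\mathcal C$ with $Az-\theta z\perp A\mathcal C$ for some $\theta\in\mathbb C$. It is known that $Az-\theta z$ is then a multiple of the MR residual; see [12] and [5, Section 3.3]. Combined with Theorem 4.2, this fact has the following consequence.

**Corollary 4.3.** *Let $r_0\ne0$ be the MR residual of a cycle satisfying (16), and let $\mathcal U$ be spanned by any of its harmonic Ritz vectors. Then, for every $m$,*

$$\|r_m^{\rm aug}\|=\inf_M\|r_m^{\rm pre}\| ,$$

*where $M$ ranges over the $\mathcal U$-preconditioners. No preconditioner with $\operatorname{range}(M^{-1}-I)\subseteq\mathcal U+A\mathcal U$ gives a smaller residual in $m$ steps, whether it is applied from the right, from the left or flexibly. These assertions hold at every restart of Morgan's method.*

**Proof.** Both $r_0$ and $Az-\theta z$ belong to $(\mathcal C+A\mathcal C)\cap(A\mathcal C)^\perp$, which has dimension at most one. Hence $A\mathcal U\subseteq\mathcal U':=\mathcal U+\operatorname{span}\{r_0\}$. It follows that both $\mathcal U$ and $\mathcal U'$ satisfy (4), and they generate the same spaces $\mathcal C_m$. Applying Theorem 4.2 to each proves the first two assertions. Finally, $r_0\in\mathcal C_m$ and $\mathcal C_m+A\mathcal C_m\subseteq\mathcal C_{m+1}$, so the new cycle again satisfies (16). □

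No accuracy of the harmonic Ritz vectors is required. The larger class in the corollary includes the balancing preconditioner $M^{-1}=(I-ZA)(I-AZ)+Z$ (cf. [7]), where $Z$ is a coarse solve with range $\mathcal U$, whenever this operator is invertible.

### 4.4. Ritz vectors

With ordinary Ritz vectors, the best preconditioners can undo the restart to any prescribed accuracy.

**Corollary 4.4.** *Let $r_0\ne0$ be the residual after $\ell$ steps of GMRES started from $s$. Assume that the Ritz values $\theta_1,\dots,\theta_\ell$ with respect to $\mathcal K_\ell(A,s)$ are distinct and nonzero. Let $\mathcal U$ be spanned by the Ritz vectors for $\theta_1,\dots,\theta_k$, where $1\le k<\ell$, and assume that none of $\theta_{k+1},\dots,\theta_\ell$ is a harmonic Ritz value. Then, for $m>\ell-k$, the infimum of $\|r_m^{\rm pre}\|$ over all $\mathcal U$-preconditioners equals the residual norm after $\ell+m$ steps of unrestarted GMRES started from $s$.*

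**Proof.** Write $r_0=p(A)s$ and $q(\zeta)=\prod_{j>k}(\zeta-\theta_j)$. We use three facts from [5, Sections 3.2 and 3.3]. The MR polynomial $p$ has exact degree $\ell$ because no Ritz value vanishes. Its zeros are the harmonic Ritz values. The Ritz vector for $\theta_i$ is a multiple of $\prod_{j\ne i}(A-\theta_jI)s$. Thus $\mathcal U=\{(qg)(A)s:g\in\mathcal P_{k-1}\}$ and

$$\mathcal B_m=\{(pf+qg)(A)s:\ f\in\mathcal P_{m-1},\ g\in\mathcal P_{k+m-2}\}.$$

Every polynomial in $\mathcal P_{\ell+m-1}$ has the form $pf+qg$. To see this, first subtract a multiple of $\zeta^{m-1}p$ to lower its degree to at most $\ell+m-2$. Since $p$ does not vanish at the zeros of $q$, we can then subtract $pf_0$ with $f_0\in\mathcal P_{\ell-k-1}\subseteq\mathcal P_{m-2}$ so that the remainder vanishes at these zeros. The remainder is $qg$ with $g\in\mathcal P_{k+m-2}$.

Hence $\mathcal B_m=\mathcal K_{\ell+m}(A,s)$ and $r_0+A\mathcal B_m=s+A\mathcal K_{\ell+m}(A,s)$. Theorem 4.1 completes the proof. □

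Augmentation by the same vectors searches only a subspace of $\mathcal K_{\ell+m}(A,s)$ of dimension at most $k+m$.

## 5. Concluding remark

The superiority of augmentation rests on relation (4) between the subspace and the current residual, of which invariance is a special case. Crude harmonic Ritz vectors satisfy this relation, whereas very accurate approximate eigenvectors from another source may not. Theorem 3.1 gives the sharp worst-case cost of violating it.

Our comparisons assume that both methods start a cycle with the same residual and the same subspace. After that cycle their residuals generally differ, and we make no claim about the ordering of two independently restarted runs.
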